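# SHARP SAMPLE-SIZE EXPONENTS FOR THE NP-HARDNESS OF FITTING TRUE AND SELECTED GAUSSIAN COVARIANCE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian covariance graph model prescribes zeroes in a $p\times p$ covariance matrix. We show that maximizing its likelihood can be NP-hard even when the data are a random sample from a well-conditioned normal distribution. Let $n+1$ be the sample size and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $p\le n\le p^{5/4-\varepsilon}$, no polynomial-time algorithm approximates the maximized log-likelihood of every correctly specified model to within $c_\varepsilon n\log n$. If the graph is instead selected by thresholding the sample correlations, as in the SIN method or the first pass of backward selection, the same holds for $p^{1+\varepsilon}\le n\le p^{2-\varepsilon}$. These statements are worst-case in the true covariance matrix (and, in the first case, the graph) and average-case in the data. Neither exponent can be raised: above it, a gradient method finds the global maximum with high probability.

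*Key words and phrases.* Covariance graphs, graphical model selection, maximum likelihood, multimodality, computational complexity.

## 1. INTRODUCTION

For a bidirected graph $G$ on $\{1,\dots,p\}$, let $L(G)$ be the space of symmetric matrices that vanish at the missing edges of $G$. For any linear space $L$ of symmetric matrices, let $L_+$ be its positive definite part. The *covariance graph model* of Cox and Wermuth [6] is the family of normal distributions with covariance matrix in $L(G)_+$.

Let $W$ be the sample covariance matrix of $n+1>p$ observations from $\mathcal N_p(\mu,\Sigma_0)$, so that $nW$ is Wishart with $n$ degrees of freedom. Apart from a constant, the log-likelihood based on $W$ is $-nf(\Sigma)/2$, where

$$f(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}W).\tag{1.1}$$

To fit the model is to find $f^*(G)=\min\{f(\Sigma)\mid\Sigma\in L(G)_+\}$. The *deviance* for removing an edge $e$ is $n[f^*(G-e)-f^*(G)]$.

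The likelihood can have several modes (Drton and Richardson [8]). Anderson's algorithm [1] and iterative conditional fitting [3] look for stationary points. The algebraic method of [14] computes all of them in small models, and Kauermann [11] replaces the likelihood by a unimodal dual.

The strongest general result on the global maximum known to us is due to Zwiernik, Uhler and Richards [17]. They show that $f$ is convex on $\{\Sigma\prec2W\}$ and that this region usually contains $\Sigma_0$ when $n\approx14p$. They conclude that at such sample sizes fitting behaves like a convex problem. However, their bound on the probability that the region contains the maximum likelihood estimate [17, Thm. 3.7] is informative only for $n$ at least of order $p^2$.

The issue matters for model selection. The SIN method of Drton and Perlman [7, §6] fits no models at all. It selects

$$\hat G_t=\{ij\mid\sqrt n\,|r_{ij}|>t\},\tag{1.2}$$

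where the $r_{ij}$ are the sample correlations and $t\sim2\sqrt{\log p}$. Backward selection at a fixed individual level, with all insignificant edges removed at once, also reaches a graph (1.2) after its first pass, with $t$ tending to a positive constant. It must then fit that graph. In their closing remarks, Drton and Perlman point out that SIN escapes multimodality provided the selected model is free of it, whereas stepwise methods may pass through models that are not. This raises the question of when a true graph, or a selected one, can actually be fitted.

We answer this question at the level of exponents. Let $\mathcal C_p$ be the set of correlation matrices with $\|\Sigma_0-I\|\le1/4$ in operator norm. An *algorithm* is randomized, runs in time polynomial in $p$, and may read binary digits of $W$. Success probabilities refer to both the data and the algorithm. Fix $0<\varepsilon\le1/2$. The functions $n=n(p)$ and $t=t(p)$ are assumed computable in polynomial time, and inequalities for them need hold only for large $p$.

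**Theorem 1.1** (True graphs). *Let $p\le n\le p^{5/4-\varepsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm does either of the following.*

*(a) For every $G$ and every $\Sigma_0\in\mathcal C_p\cap L(G)$, given $G$ and $W$, it returns $f^*(G)$ to within $10^{-3}\varepsilon\log n$ with probability at least $2/3$.*

*(b) For every $G$, every edge $e$ and every $\Sigma_0\in\mathcal C_p\cap L(G-e)$, given $G$, $e$ and $W$, it returns the deviance $D$ for removing $e$ to within $1+D/100$ with probability at least $1-p^{-3}$.*

**Theorem 1.2** (Selected graphs). *Let $p^{1+\varepsilon}\le n\le p^{2-\varepsilon}$ and $t_0\le t\le\log n$, where $t_0>0$ is fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no algorithm that, for every $\Sigma_0\in\mathcal C_p$, given $W$, returns $f^*(\hat G_t)$ to within $10^{-3}\varepsilon\log n$ with probability at least $2/3$.*

In particular, a matrix whose likelihood is within a factor $n^{-\varepsilon n/2000}$ of the maximum cannot be found efficiently. These two theorems are the main results. The following converse shows that their exponents are the right ones.

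**Theorem 1.3.** *There are absolute constants $C,c>0$ and an algorithm with the following property. For $\Sigma_0\in\mathcal C_p$, with probability at least $1-Ce^{-cn}$, it computes the maximum likelihood estimate and $f^*(G)$ to accuracy $\delta$, in time polynomial in $p$ and $\log(1/\delta)$, in each of these cases:*

*(a) $G$ is fixed, $\Sigma_0\in L(G)$, and $n\ge Cp^{5/4}$;*

*(b) $G=\hat G_t$ and $n\ge Cp^2(1+t^2)$.*

Hardness for data generated by a model is familiar in the search over graphs [5]. Here the graph is given or trivially computed, and only its parameters are sought. Our reduction draws on the link between log-determinants and rank [9], and on reductions from colouring to low-rank completion [4, 10, 12]. The obstacle is that the matrix to be completed must be produced by sampling. For true graphs we obtain it from a bias of order $p^2/n^2$ in the fit of a larger correct model. For selected graphs we obtain it from correlations too weak to survive the threshold.

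Section 2 compares the likelihood with a function that behaves like a rank. Section 3 gives the reduction from colouring. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6, and their scope is discussed in Section 7.

## 2. METHODOLOGY

We write $\langle A,B\rangle=\operatorname{tr}AB$, and $\|\cdot\|_F$ for the associated norm. The letters $C,c$ denote positive constants, which in Section 5 may depend on $t_0$. Standard concentration and random matrix bounds are taken from [15].

If $A$ and $B$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then for real functions $g_1,g_2$,

$$\langle g_1(A)-g_1(B),\,g_2(A)-g_2(B)\rangle=\sum_{i,j}(u_i^tv_j)^2[g_1(a_i)-g_1(b_j)][g_2(a_i)-g_2(b_j)].\tag{2.1}$$

Hence a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in $\|\cdot\|_F$.

Fix a linear space $L$, and let $P$ and $\Pi$ be the orthogonal projections onto $L$ and $L^\perp$. A matrix $\tilde\Sigma\in L_+$ is stationary for $f$ on $L_+$ iff its *multiplier*

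$$\Lambda=\tilde\Sigma^{-1}(W-\tilde\Sigma)\tilde\Sigma^{-1}$$

lies in $L^\perp$. For symmetric $S$, let $\tau(S)$ be the least number such that

$$|\langle S,\Pi B\rangle|\le\tau(S)\sqrt{\operatorname{rank}B}\;\|\Pi B\|_F\qquad\text{for all }B\succeq0.\tag{2.2}$$

This is a seminorm that vanishes on $L$, and $\|\Pi S\|\le\tau(S)\le\|S\|_F$.

Put $h(a)=\log(1+a)-a/(1+a)$ for $a>-1$. Since $h'(a)=a/(1+a)^2$,

$$h(a)\ge\tfrac18\min(a^2,1),\qquad h(a)\le2a^2\ \ (|a|\le\tfrac12),\qquad 0\le\log(1+a)-h(a)\le1\ \ (a\ge0).\tag{2.3}$$

Given $\tilde\Sigma$, let $a_1,\dots,a_p$ be the eigenvalues of $\tilde\Sigma^{-1/2}(\Sigma-\tilde\Sigma)\tilde\Sigma^{-1/2}$, and define $H(\Sigma)=\sum h(a_i)$.

**Lemma 2.1.** *Let $\tilde\Sigma$ be stationary on $L_+$, with $\|\tilde\Sigma\|\le2$ and $\tau=\tau(\Lambda)$. Then for every $\Sigma\in L_+$,*

$$(1-10\tau)H(\Sigma)\le f(\Sigma)-f(\tilde\Sigma)\le(1+10\tau)H(\Sigma).$$

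*Proof.* Let $u_i$ be orthonormal eigenvectors belonging to the $a_i$. Put $\lambda_i=u_i^t\tilde\Sigma^{1/2}\Lambda\tilde\Sigma^{1/2}u_i$, so that $|\lambda_i|\le2\tau$. The derivative of $f$ at $\Sigma$ in the direction $\Sigma-\tilde\Sigma$ is

$$K-\sum_i\frac{\lambda_ia_i}{(1+a_i)^2},\qquad K=\sum_i\frac{a_i^2}{(1+a_i)^2},\tag{2.4}$$

and that of $H$ is $K$.

Let $J=\{i\mid a_i>1\}$. We have $a\le a^2$ for $a>1$, and $|a/(1+a)^2-a|\le3a^2/(1+a)^2$ for $-1<a\le1$. The sum subtracted in (2.4) therefore differs from $\sum_{i\notin J}\lambda_ia_i$ by at most $6\tau K$.

Write $\Sigma-\tilde\Sigma=B+R$, where $B=\tilde\Sigma^{1/2}(\sum_{i\in J}a_iu_iu_i^t)\tilde\Sigma^{1/2}\succeq0$. Since $B+R\in L$, we have $\Pi B=-\Pi R$. Hence

$$\Big|\sum_{i\notin J}\lambda_ia_i\Big|=|\langle\Lambda,\Pi B\rangle|\le\tau\sqrt{|J|}\,\|R\|_F\le2\tau\Big(|J|\sum_{i\notin J}a_i^2\Big)^{1/2}\le\tau\Big(|J|+\sum_{i\notin J}a_i^2\Big)\le4\tau K.$$

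Thus (2.4) lies between $(1-10\tau)K$ and $(1+10\tau)K$. Apply this at each point of the segment from $\tilde\Sigma$ to $\Sigma$, and integrate. ∎

**Lemma 2.2.** *Let $S$ be a random symmetric matrix with $\mathbb E\exp\langle A,S\rangle\le\exp(\sigma^2\|A\|_F^2/2)$ for all symmetric $A$. Then for $u\ge0$,*

$$\Pr[\tau(S)>C\sigma(\sqrt p+u)]\le Ce^{-u^2}.$$

*Proof.* Let $T_k$ be the set of normalized nonzero matrices $\Pi(VV^t)$ with $V\in\mathbb R^{p\times k}$. Suppose $T_k$ contains $J$ points at mutual distances at least $\delta\le2$, where $x=(\log J)/(pk)\ge1$.

A random hyperplane through the origin separates two given points with probability at least $\delta/\pi$. So some $\ell=\lceil2\pi\delta^{-1}\log J\rceil\ge pk$ linear forms give the $J$ points distinct strict sign patterns. Evaluated at $\Pi(VV^t)$, these forms are quadratic polynomials in the $pk$ entries of $V$. By Warren's theorem [16], $\ell\ge pk$ such polynomials have at most $(8e\ell/pk)^{pk}$ strict sign patterns. Hence $x\le\log(Cx/\delta)$, and the $\delta$-entropy of $T_k$ is at most $Cpk\log(C/\delta)$.

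Dudley's inequality [15, Thm. 8.1.6] now gives $\sup_{A\in T_k}|\langle A,S\rangle|\le C\sigma(\sqrt{pk}+v)$ except with probability $Ce^{-v^2}$. Take $v=\sqrt k(1+u)$ and sum over $k$. ∎

The next lemma constructs stationary points. Put

$$\eta=1/20,\qquad\Delta=W-I,\qquad\|Y\|_L=\max(\|PY\|,\|\Pi Y\|).$$

Let $[A]$ be $A$ with its eigenvalues clipped to $[-\eta,\eta]$, and define

$$\Psi(Y)=[PY][\Pi Y]+[\Pi Y][PY]+[PY][\Pi Y][PY].$$

**Lemma 2.3.** *Let $I\in L$. The equation $Y=[\Delta]-\Psi(Y)$ has a unique solution, and for every symmetric $Y^*$,*

$$\|Y-Y^*\|_F\le2\|Y^*-[\Delta]+\Psi(Y^*)\|_F.\tag{2.5}$$

*If $\|\Delta\|\le\eta$ and $\|Y\|_L\le\eta$, then $I+PY$ is stationary on $L_+$, with multiplier $\Pi Y$.*

*Proof.* The Lipschitz constant of $\Psi$ is at most $4\eta+3\eta^2\le1/2$. This gives existence, uniqueness and (2.5). When no clipping occurs, the equation reads $W-(I+PY)=(I+PY)(\Pi Y)(I+PY)$. ∎

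The last lemma is an algorithmic form of the convexity observed in [17].

**Lemma 2.4.** *If there is a stationary point $\tilde\Sigma\in L_+$ with $\frac12W\preceq\tilde\Sigma\preceq\frac32W$, it can be found from $L$ and $W$ to relative accuracy $\delta$ in $O(\log(p/\delta))$ gradient steps.*

*Proof.* Let $\varphi(x)=\log x+1/x$ on $[\frac12,\frac32]$, and continue it to $\mathbb R$ by its second-order Taylor polynomials at the endpoints. Then $4/27\le\varphi''\le12$. By (2.1), the function $S\mapsto\operatorname{tr}\varphi(S)$ is smooth and strongly convex with these constants. On the space $W^{-1/2}LW^{-1/2}$ it is stationary, hence minimal, at $W^{-1/2}\tilde\Sigma W^{-1/2}$. Gradient descent on this space, started at $0$, converges geometrically. ∎

## 3. A REDUCTION FROM COLOURING

Let $\Gamma_0$ be an instance of the NP-complete 3-colouring problem. We use the gadget of Peeters [12]. For every pair $u,v$ of vertices, add four new vertices $a,b,c,d$, the triangles $uab$ and $cdv$, and the edges $uc$, $ad$, $bv$. Call the resulting graph $\Gamma$, and let $N$ be its number of vertices.

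**Lemma 3.1.** *If $\Gamma_0$ is 3-colourable, so is $\Gamma$. Conversely, there is an absolute constant $\delta_0\in(0,1/10)$ such that $\Gamma_0$ is 3-colourable whenever there are unit vectors $x_v\in\mathbb R^3$ with $|x_u^tx_v|\le\delta_0$ on all edges of $\Gamma$.*

*Proof.* If $u$ and $v$ have the same colour, colour the triangle $uab$ properly and give $(c,d)$ the colours of $(a,b)$. Otherwise give $a$ the colour of $v$, give $b$ the third colour, and give $(c,d)$ the colours of $(b,u)$.

For the converse, first consider one gadget with exact orthogonality. The matrix of inner products between $(x_u,x_a,x_b)$ and $(x_c,x_d,x_v)$ is orthogonal with zero diagonal. Its first two rows are orthogonal, so its last column has a single nonzero entry. Thus $|x_u^tx_v|\in\{0,1\}$.

By compactness, some $\delta_0$ forces $|x_u^tx_v|\notin[0.1,0.9]$ for all $u,v\in\Gamma_0$. The relation $|x_u^tx_v|>0.9$ is then transitive. It has at most three classes, because four unit vectors with inner products below $0.1$ in modulus are linearly independent. The classes form a proper colouring. ∎

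Partition the unit sphere of $\mathbb R^3$ into $K_0$ cells of diameter at most $\delta_0/4$, and put $\kappa=1/(8K_0)$. To each $v\in\Gamma$ assign two sets $Z_v^+,Z_v^-$ of $m$ variables, all these sets being disjoint. Put $Z_v=Z_v^+\cup Z_v^-$ and $Z=\bigcup Z_v$.

A *signal pair* joins some $Z_v^+$ to $Z_v^-$. A *conflict pair* joins $Z_u$ to $Z_v$, where $uv$ is an edge of $\Gamma$. A set $F=F_1\cup F_0$, consisting of signal pairs $F_1$ and conflict pairs $F_0$, is *$M$-rich* if the following hold.

- **(R1)** For each $v$, any subsets of $Z_v^+$ and $Z_v^-$ of size at least $3m/4$ are joined by at least $M$ pairs of $F_1$.
- **(R0)** For each edge $uv$, any subsets of $Z_u$ and $Z_v$ of size at least $\kappa m$ are joined by at least $M$ pairs of $F_0$.

We write $A_F$ for $A$ with its entries outside $F$ set to zero, and $\mathbf 1_{F_1}$ for the symmetric indicator matrix of $F_1$.

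**Proposition 3.2.** *There is an absolute constant $C_1$ with the following property. Let the missing edges of $G$ inside $Z$ form an $M$-rich set $F$. Let $L\supseteq L(G)$, and let $\tilde\Sigma$ be stationary on $L_+$ with multiplier $\Lambda$. Suppose that*

1. *$\|\tilde\Sigma-I\|\le1/2$ and $\tau(\Lambda)\le10^{-3}$;*
2. *$\tilde\Sigma$ vanishes at the other missing edges of $G$, and $\tilde\Sigma_F=-\gamma\mathbf 1_{F_1}+\Xi$ with $\|\Xi\|_F\le1/4$;*
3. *$\xi\equiv m\gamma\ge\max(C_1,N^{100})$ and $M\gamma^2\ge C_1\log\xi$.*

*Then $f^*(G)-f(\tilde\Sigma)$ is at most $3.1\log\xi$ if $\Gamma_0$ is 3-colourable, and at least $3.4\log\xi$ otherwise.*

*Proof.* Suppose first that $\Gamma$ is properly 3-coloured. Let $y_k$ be the indicator vector of the union of those $Z_v$ for which $v$ has colour $k$, and put $B=\gamma\sum_{k=1}^3y_ky_k^t$. Then $B_F=\gamma\mathbf 1_{F_1}$, so $\Sigma=\tilde\Sigma+B-\Xi$ belongs to $L(G)_+$.

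After multiplication on both sides by $\tilde\Sigma^{-1/2}$, the matrix $B$ has rank at most three and norm at most $4N\xi$, while $\Xi$ has Frobenius norm at most $1/2$. The Hoffman–Wielandt inequality and (2.3) give

$$H(\Sigma)\le3\log(2+4N\xi)+\tfrac12\le3.05\log\xi.$$

Lemma 2.1 yields the first assertion.

Now suppose that some $\Sigma\in L(G)_+$ has $f(\Sigma)-f(\tilde\Sigma)<3.4\log\xi$. Then $H(\Sigma)\le3.5\log\xi$. Split

$$\Sigma-\tilde\Sigma=A_1+A_2+A_3$$

according to whether the eigenvalues $a_i$ lie in $(\xi^{0.9},\infty)$, $(1,\xi^{0.9}]$ or $(-1,1]$. Both $A_1$ and $A_2$ are positive semidefinite. For large $C_1$, (2.3) gives

$$\operatorname{rank}A_1\le3,\qquad\operatorname{tr}A_2\le C\xi^{0.9}\log\xi,\qquad\|A_3+\Xi\|_F^2\le C\log\xi.\tag{3.1}$$

Write $(A_1)_{ij}=\gamma w_i^tw_j$ with $w_i\in\mathbb R^3$.

Call a variable $i$ *bad* if $(A_2)_{ii}>\delta_0\gamma/16$. Call a pair $ij$ *bad* if $|(A_3+\Xi)_{ij}|>\delta_0\gamma/16$. By (3.1), there are at most $Cm\xi^{-0.1}\log\xi\le m/8$ bad variables, and at most $C\gamma^{-2}\log\xi<M$ bad pairs. Since $\Sigma_F=0$ and $A_2\succeq0$, every good pair $ij\in F$ of good variables satisfies

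$$|w_i^tw_j-(\mathbf 1_{F_1})_{ij}|\le\delta_0/8.\tag{3.2}$$

Each $Z_v$ contains at least $m/8$ good variables with $|w_i|\ge1/2$. Otherwise (R1) would supply a good signal pair of good variables with $w_i^tw_j<1/4$, contrary to (3.2). Among these variables, a set $I_v$ of at least $\kappa m$ have their directions $w_i/|w_i|$ in one cell. Choose $x_v$ in that cell.

If $uv$ is an edge of $\Gamma$, then (R0) supplies a good pair of $F_0$ between $I_u$ and $I_v$. By (3.2), the two directions have inner product at most $\delta_0/2$ in modulus. Hence $|x_u^tx_v|\le\delta_0$, and $\Gamma_0$ is 3-colourable by Lemma 3.1. ∎

Both hardness proofs follow the same scheme. Put

$$\nu=\varepsilon/100,\qquad p=N^{\lceil1000/\nu\rceil},\qquad\text{so that }N\le n^{\nu/1000}.$$

Limits are taken as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$. In polynomial time we construct $\Sigma_0$, simulate $W$, and form $G$. Simulation to sufficiently many digits changes the law of the digits read by an algorithm by $o(1)$ in total variation.

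We shall show that w.h.p. the hypotheses of Proposition 3.2 hold with $\xi\ge cn^\nu$, and that $\xi$ and $f(\tilde\Sigma)$ are computable. An approximation of $f^*(G)$ to within $(\nu/10)\log n$ can then be compared with

$$f(\tilde\Sigma)+3.25\log\xi.\tag{3.3}$$

This decides 3-colourability with probability at least $2/3-o(1)$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4. FITTING A TRUE GRAPH

*Proof of Theorem 1.1.* Put $m=\lfloor n^{4/5}\rfloor$, and let $U$ be a set of $q=\lfloor n^{4/5+\nu}\rfloor$ variables disjoint from $Z$. Then $Nm\le q$ and $|U\cup Z|\le3q\le p$, because $p\ge n^{4/5+\varepsilon/2}$. The remaining variables are independent of all others and isolated in $G$. They add only the explicit terms $1+\log W_{ii}$ to $f^*$, so we omit them.

**The graph.** Let $F_1$ consist of a perfect matching between $Z_v^+$ and $Z_v^-$ for each $v$. Include each conflict pair in $F_0$ independently with probability $(\log m)/m$.

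Condition (R1) holds with $M=m/2$. For two given sets in (R0), the expected number of joining pairs is at least $\kappa^2m\log m$. There are at most $N^22^{4m}$ choices of the two sets. By Chernoff's bound, w.h.p. $F$ is $(m/2)$-rich and

$$|F|\le CN^2m\log m=o(n).\tag{4.1}$$

Fix such an $F$. Let $G_1$ be the graph whose missing edges are all pairs within $U$. Put $G=G_1-F$ and $L=L(G_1)$.

**The distribution.** Assign to each pair in $F_1$ its own variable in $U$, and let $u(i)$ be the variable assigned to the pair containing $i\in Z$. Let $\Sigma_0$ have unit diagonal, the entry $\theta=1/6$ at each pair $\{i,u(i)\}$, and zeroes elsewhere. Then $\|\Sigma_0-I\|=\theta\sqrt2<1/4$ and $\Sigma_0\in L(G)$.

The regression of $Z$ on $U$ has coefficient matrix $\beta=(\Sigma_0)_{ZU}$ and residual covariance $\Omega=I-\beta\beta^t$. Note that

$$\Omega_F=-\theta^2\mathbf 1_{F_1}.\tag{4.2}$$

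**The fit of $G_1$.** Split $W_{UU}=D+O$ into its diagonal and off-diagonal parts. Put $\hat\beta=W_{ZU}W_{UU}^{-1}$ and

$$\tilde\Sigma=W-\binom{I}{\hat\beta}\,O\,\binom{I}{\hat\beta}^{t}.\tag{4.3}$$

The columns of $\tilde\Sigma$ indexed by $U$ are $\binom{I}{\hat\beta}D$. Hence $\tilde\Sigma\in L$ and $W-\tilde\Sigma=\tilde\Sigma\Lambda\tilde\Sigma$, where $\Lambda\in L^\perp$ equals $D^{-1}OD^{-1}$ on $U\times U$ and is zero elsewhere.

Since $q/n\to0$, the norms $\|W-\Sigma_0\|$, $\|O\|$, $\|\tilde\Sigma-\Sigma_0\|$ and $\|\Lambda\|$ tend to zero in probability. So w.h.p. $\tilde\Sigma$ is stationary on $L_+$ and $\|\tilde\Sigma-I\|\le1/2$.

To bound $\tau(\Lambda)$, let $B$ have rank $k$. Let $T$ be a uniformly random subset of $U$, and let $B_T$ retain only the entries of $B$ in $T\times(U\setminus T)$. Then

$$\operatorname{rank}B_T\le k,\qquad\mathbb EB_T=\tfrac14\Pi B,\qquad\mathbb E\|B_T\|_F^2=\tfrac14\|\Pi B\|_F^2.$$

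It follows that $|\langle\Lambda,\Pi B\rangle|\le4\|\Lambda\|\sqrt k\,\mathbb E\|B_T\|_F$, so $\tau(\Lambda)\le2\|\Lambda\|$. This proves hypothesis 1.

**The bias.** Condition on the observations of $U$, on the event $\|W_{UU}-I\|\le1/2$. The rows $R_i$ of $\hat\beta-\beta$ are centred and jointly normal, with $\operatorname{Cov}(R_i,R_j)=\Omega_{ij}W_{UU}^{-1}/n$. For $ij\in F$, (4.3) gives

$$\tilde\Sigma_{ij}=W_{ij}-\theta^2O_{u(i)u(j)}-\beta_iOR_j^t-R_iO\beta_j^t-R_iOR_j^t.$$

The first two terms have unconditional second moments at most $1/n$. The next two have conditional second moments at most $C/n$. The last has conditional variance at most $C\|O\|_F^2/n^2\le C/n$. Its conditional mean is $\Omega_{ij}\gamma'$, where

$$\gamma'=-\frac1n\operatorname{tr}(OW_{UU}^{-1}).$$

Put $\gamma=\theta^2\gamma'$. By (4.1), (4.2) and Markov's inequality, $\|\tilde\Sigma_F+\gamma\mathbf 1_{F_1}\|_F\to0$ in probability. This proves hypothesis 2.

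Let $\mu_1,\dots,\mu_q$ be the eigenvalues of $D^{-1/2}W_{UU}D^{-1/2}$. They sum to $q$ and tend to $1$ uniformly in probability. Hence

$$\gamma'=\frac1n\sum_k\Big(\frac1{\mu_k}-1\Big)=\frac1n\sum_k\frac{(\mu_k-1)^2}{\mu_k}=(1+o_P(1))\frac{\|O\|_F^2}{n}.$$

The variable $\|O\|_F^2$ has mean $q(q-1)/n$. Its variance is at most $Cq^3/n^2$, since entries with disjoint indices are independent. Thus $\gamma'=(1+o_P(1))q^2/n^2$, and w.h.p.

$$\xi\asymp n^{2/5+2\nu},\qquad M\gamma^2\asymp mq^4/n^4\asymp n^{4\nu}.$$

This proves hypothesis 3. The exponent $5/4$ enters here: with $m,q\le p$, the ratio $mq^4/n^4$ can be large only if $n\ll p^{5/4}$. Both $\tilde\Sigma$ and $\xi$ are explicit, so part (a) follows from (3.3).

For part (b), remove the edges of $F$ from $G_1$ one at a time. Every intermediate model contains $\Sigma_0$. By Lemma 2.1, $f^*(G_1)=f(\tilde\Sigma)$, so the deviances sum to $n[f^*(G)-f(\tilde\Sigma)]$.

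There are fewer than $p^2$ deviances, so w.h.p. the algorithm approximates all of them as stated. By (4.1), it then yields $f^*(G)-f(\tilde\Sigma)$ with an error of at most $1\%$ plus $o(1)$. This separates $3.1\log\xi$ from $3.4\log\xi$. ∎

## 5. FITTING A SELECTED GRAPH

The graph now depends on the data, and the entries of $W$ are dependent. We transfer very unlikely events from a model with independent entries. Entropic comparison of Wishart and Gaussian matrices is developed in [2]; a crude version suffices here.

**Lemma 5.1.** *Let $\Sigma=(\sigma_{ij})\in\mathcal C_d$, with $n\ge2d+2$. Let $\mathbb P$ be the law of $W$ under $\Sigma$. Let $\mathbb Q$ be the law under which the $W_{ij}$, $i\le j$, are independent $\mathcal N(\sigma_{ij},(1+\delta_{ij})/n)$. Then*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C\big(d+d^3/n+d\|\Sigma-I\|_F^2\big).$$

*Proof.* Write $\mathrm{Ent}$ for differential entropy. Comparing the variances of the entries gives

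$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\mathrm{Ent}(\mathbb Q)-\mathrm{Ent}(\mathbb P)+\tfrac12\sum_{i<j}\sigma_{ij}^2.$$

Replacing $I$ by $\Sigma$ adds $\frac{d+1}2\log\det\Sigma\ge-\frac{d+1}2\|\Sigma-I\|_F^2$ to $\mathrm{Ent}(\mathbb P)$. It therefore suffices to treat $\Sigma=I$.

In Bartlett's decomposition $nW=TT^t$, the variables $t_{ii}^2\sim\chi^2_{n-i+1}$ and $t_{ij}\sim\mathcal N(0,1)$, $i>j$, are independent. The map from these variables to $nW$ has Jacobian $\prod t_{ii}^{d-i}$. Hence

$$\mathrm{Ent}(\mathbb Q)-\mathrm{Ent}(\mathbb P)=\sum_i\Big[\mathrm{Ent}\,\mathcal N(0,2n)-\mathrm{Ent}\,\chi^2_{n-i+1}+\frac{d-i}2\big(\log n-\mathbb E\log\chi^2_{n-i+1}\big)\Big].$$

The $\chi^2_k$ density is at most $C/\sqrt k$, so its entropy is at least $\frac12\log k-C$. Jensen's inequality applied to $1/\chi^2_k$ gives $\mathbb E\log\chi^2_k\ge\log(k-2)$. The sum is therefore at most $C(d+d^3/n)$. ∎

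*Proof of Theorem 1.2.* Put $m=\lfloor n^{1/2+\nu}\rfloor$ and $\ell=\lceil3\log n\rceil$. The assumptions give

$$d\equiv|Z|\le n^{1/2+2\nu}\le p,\qquad\sqrt{p/n}\le n^{-25\nu},\qquad\nu\le1/200.\tag{5.1}$$

**The distribution.** Let $\Sigma_0$ have unit diagonal, and choose the numbers $\sqrt n\,\sigma_{ij}$, $i<j$, independently as follows.

- On a conflict pair, take $0$.
- On a signal pair, take $\ell$ with probability $1/(\ell+1)$ and $-1$ otherwise.
- On any other pair, take $\pm\ell$ with equal probabilities.

Call a pair *strong* if its value is $\pm\ell$, and *weak* otherwise. The entries are centred and bounded by $\ell/\sqrt n$, so w.h.p. $\|\Sigma_0-I\|\le C\ell\sqrt{p/n}$. In particular $\Sigma_0\in\mathcal C_p$. Also, w.h.p. each $Z_v^+\times Z_v^-$ contains at most $m^2/4$ strong pairs. Fix such a $\Sigma_0$.

W.h.p. all entries of $W-\Sigma_0$ are at most $C\sqrt{(\log n)/n}$ in modulus, and

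$$\|W-I\|\le n^{-10\nu}.\tag{5.2}$$

All strong pairs are then edges of $G=\hat G_t$. The missing edges form the set $F=F_1\cup F_0$ of weak pairs with

$$\sqrt n\,|W_{ij}|\le t_{ij}\equiv t\sqrt{W_{ii}W_{jj}}.$$

Let $L$ be the space of symmetric matrices $A$ for which $A_F$ is a multiple of $\mathbf 1_{F_1}$. Put $T=\mathbf 1_{F_1}/\|\mathbf 1_{F_1}\|_F\in L$.

For $X\sim\mathcal N(1,1)$, define

$$g(s)=\mathbb E[X\mid|X|\le s]=\mathbb E\big[\,|X|\tanh|X|\bigm||X|\le s\big].$$

This function is positive, increasing and bounded by $1$, and it has a bounded derivative on $[t_0/2,\infty)$. Put $\gamma=g(t)/\sqrt n$.

**The effect of selection.** We claim that w.h.p.

$$F\text{ is }cm^2\text{-rich},\qquad\tau(W)\le n^{-10\nu},\qquad|\langle W+\gamma\mathbf 1_{F_1},T\rangle|\le n^{-10\nu}.\tag{5.3}$$

Since $L^\perp$ is supported on $F$, this event depends only on $W_{ZZ}$. We first estimate its probability under the law $\mathbb Q$ of Lemma 5.1.

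Except with probability $\exp(-cn^{0.8})$, we have $|W_{ii}-1|\le n^{-0.1}$ for all $i\in Z$. Given such a diagonal, the weak pairs fall in $F$ independently, each with probability at least $c$. Any two sets in (R0) or (R1) are joined by at least $cm^2$ weak pairs. Chernoff's bound and a union over at most $2N^22^{4m}$ choices show that $F$ is $cm^2$-rich, except with probability $\exp(-cm^2)$.

Now condition on $F$ as well. The $W_{ij}$, $ij\in F$, are independent and bounded by $2(\log n)/\sqrt n$. Their means are $0$ on $F_0$ and $-g(t_{ij})/\sqrt n$ on $F_1$. Therefore

$$W_F=-\gamma\mathbf 1_{F_1}+S+R,\qquad\|R\|_F\le Cn^{2\nu-0.1}\log n,$$

where $S$ is centred and $R$ is nonrandom under the conditioning. By Hoeffding's lemma, $S$ satisfies the assumption of Lemma 2.2 with $\sigma=C(\log n)/\sqrt n$. Take $u=n^{0.4}$ there, and apply the subgaussian tail bound to $\langle S,T\rangle$. Except with probability $C\exp(-n^{0.8})$,

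$$\tau(S)+|\langle S,T\rangle|\le C\big(\sqrt{p/n}+n^{-0.1}\big)\log n.$$

Since $\tau(\mathbf 1_{F_1})=0$, this and (5.1) give the last two bounds in (5.3).

Thus the event $\mathcal E$ that (5.3) fails has $\mathbb Q(\mathcal E)\le\exp(-cn^{0.8})$. By Lemma 5.1 and (5.1), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(d+d^3\ell^2/n)\le n^{0.6}$. The data-processing inequality gives

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\longrightarrow0,$$

which proves the claim.

**The reference fit.** We have $I\in L$ and $L(G)\subseteq L$. By (5.2) and (5.3), $\|\Delta\|_L\le2n^{-10\nu}$. Moreover $\|\Pi\Delta\|_F\le\|W_F\|_F\le2n^{2\nu}\log n$. Apply (2.5) with $Y^*=\Delta$:

$$\|Y-\Delta\|_F\le2\|\Psi(\Delta)\|_F\le6\|P\Delta\|\,\|\Pi\Delta\|_F=o(1).$$

By Lemma 2.3, $\tilde\Sigma=I+PY$ is stationary on $L_+$. It satisfies $\|\tilde\Sigma-I\|=o(1)$ and $\tau(\Lambda)=\tau(Y)\le\tau(W)+o(1)=o(1)$. This is hypothesis 1 of Proposition 3.2.

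Since $\tilde\Sigma\in L$, the matrix $\tilde\Sigma_F$ is a multiple of $T$. Its coefficient is $\langle Y,T\rangle=\langle W,T\rangle+o(1)$, so (5.3) gives hypothesis 2. Finally $\xi\asymp n^\nu$ and $M\gamma^2\asymp n^{2\nu}$, which is hypothesis 3.

The space $L$ is determined by the data, and $\tilde\Sigma$ is computable by Lemma 2.4. The theorem follows from (3.3). ∎

## 6. THE EXPONENTS CANNOT BE RAISED

*Proof of Theorem 1.3.* By Lemma 2.4, it suffices to show that the global minimizer of $f$ lies between $\frac12W$ and $\frac32W$.

(b) With the stated probability, $\|W-I\|\le1/2$. Let $F$ be the set of missing edges of $\hat G_t$. Then

$$\|W^{-1/2}W_FW^{-1/2}\|_F\le3pt/\sqrt n\le1/10.$$

With $\tilde\Sigma=W$ we have $f(\Sigma)-f(W)=H(\Sigma)$ exactly. By (2.3), the feasible matrix $W-W_F$ has $H\le1/50$. Any matrix with some $|a_i|\ge1/2$ has $H\ge1/32$, and so is not a minimizer.

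(a) Replace $L(G)$ by $L=\Sigma_0^{-1/2}L(G)\Sigma_0^{-1/2}$. We may then assume that $\Sigma_0=I\in L$ and $W=XX^t/n$, where $X$ is a $p\times n$ standard normal matrix. Let $Y$ be as in Lemma 2.3.

It suffices to show that $\|\Delta\|$, $\|PY\|$ and $\tau(Y)$ are at most $\eta$. Then $I+PY$ is stationary, lies between $\frac12W$ and $\frac32W$, and is the unique global minimizer by Lemma 2.1. The bound for $\|\Delta\|$ is standard.

**Fluctuations.** Apply the Lipschitz function $x\mapsto[x^2-1]$ to the matrix $n^{-1/2}\left(\begin{smallmatrix}0&X\\X^t&0\end{smallmatrix}\right)$. The upper left block of the result is $[\Delta]$. By (2.1) and (2.5), $Y$ is therefore a $C/\sqrt n$-Lipschitz function of $X$.

By Gaussian concentration, $Y-\mathbb EY$ satisfies the assumption of Lemma 2.2 with $\sigma=C/\sqrt n$. Apply that lemma to $L$, and again to $L^\perp$. With probability at least $1-Ce^{-cn}$, both $\tau(Y-\mathbb EY)$ and $\|P(Y-\mathbb EY)\|$ are at most $\eta/2$. It remains to prove

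$$\|\mathbb EY\|_F\le Cp^{5/2}/n^2.\tag{6.1}$$

**An approximation with mean zero.** Put $Q(A,B)=(PA)(\Pi B)+(\Pi B)(PA)$ and

$$Y_1=\Delta,\qquad Y_2=-Q(\Delta,\Delta),\qquad V=-Q(Y_1,Y_2)-Q(Y_2,Y_1)-(P\Delta)(\Pi\Delta)(P\Delta).$$

Let $b=\mathbb EV$ and $Y_3=V-b$. We have $\operatorname{Cov}(\langle A,\Delta\rangle,\langle B,\Delta\rangle)=2\langle A,B\rangle/n$, so $P\Delta$ and $\Pi\Delta$ are uncorrelated and $\mathbb EY_2=0$. Thus $Y^*=Y_1+Y_2+Y_3$ has mean zero.

With $\rho=\max_k\|Y_k\|_L^{1/k}$, we claim that

$$\|Y-Y^*\|_F\le2\|b\|_F+C\sqrt p\,\rho^4.\tag{6.2}$$

If $\rho\le\eta/3$, no clipping occurs in $[\Delta]$ or in $\Psi(Y^*)$. Then $Y^*-\Delta+\Psi(Y^*)$ equals $-b$ plus a bounded number of products of matrices $PY_i$ and $\Pi Y_j$ whose indices sum to at least four. So (6.2) follows from (2.5). If $\rho>\eta/3$, it follows from $\|Y\|_F\le2\eta\sqrt p$ and $\|Y^*\|_F\le2\sqrt p(\rho+\rho^2+\rho^3)$.

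**Moments.** Let $\ell_k$ be the norm of the derivative of $X\mapsto Y_k$, with Frobenius norms on both sides. Then

$$\ell_1\le2\|X\|/n,\qquad\ell_2\le4\|Y_1\|_L\ell_1,\qquad\ell_3\le C\big(\|Y_2\|_L+\|Y_1\|_L^2\big)\ell_1.$$

For a centred polynomial $\phi$ of $X$ and $r\ge2$, the Maurey–Pisier inequality [13] states that $\mathbb E|\phi|^r\le(C\sqrt r)^r\,\mathbb E|\nabla\phi|^r$.

A $1/4$-net of the sphere shows that $\|Y_k\|_L$ is at most twice the maximum of $2\cdot9^p$ quantities $|\langle A,Y_k\rangle|$. Here $A$ is $P(vv^t)$ or $\Pi(vv^t)$, so $\|A\|_F\le1$. Hence, for $r\ge2p$,

$$(\mathbb E\|Y_k\|_L^r)^{1/r}\le C\sqrt r\,(\mathbb E\ell_k^r)^{1/r}.$$

Take $r=jp$ with $j\ge2$ fixed. For $n\ge p$ we have $(\mathbb E\|X\|^r)^{1/r}\le C_j\sqrt n$. Applying the last display for $k=1,2,3$ in turn, with Hölder's inequality, gives

$$(\mathbb E\|Y_k\|_L^r)^{1/r}\le C_j(p/n)^{k/2}.\tag{6.3}$$

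In particular $\mathbb E\rho^4\le Cp^2/n^2$.

Finally, $V$ is a homogeneous cubic polynomial in $\Delta$, and $\Delta$ is an average of $n$ independent, identically distributed, centred matrices. So $n^2b$ does not depend on $n$. Since $\|V\|_F\le C\sqrt p\,\|\Delta\|_L^3$, the bound (6.3) gives $\|b\|_F\le C\sqrt p$ at $n=p$. Hence $\|b\|_F\le Cp^{5/2}/n^2$ for every $n$. Taking expectations in (6.2) proves (6.1). ∎

## 7. CONCLUDING REMARKS

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the sample size at which all correctly specified, well-conditioned covariance graph models can be fitted efficiently has exponent $5/4$. No fixed multiple of $p$ suffices. When the graph is selected by thresholding, the exponent is $2$, because weak true correlations may be deleted.

This bears on the comparison made in [7]. The tests used by SIN require only sample correlations. The deviances used by stepwise methods can be hard to approximate even when every model visited is correct. Selection by SIN does not, however, make the subsequent fit tractable.

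Several limits of the results should be noted. The hard instances are specially constructed and very large, so the theorems do not describe typical small data sets. They concern the global maximum of the likelihood, and do not prevent good estimation of $\Sigma_0$ by other means. Theorem 1.1(b) concerns the value of the deviance, and we have not shown that the decision to accept or reject is hard. Theorem 1.2 does not cover the path followed when edges are deleted one at a time. Finally, nothing here applies to concentration graphs, for which fitting is a convex problem.
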